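# Exactly When to Preempt: Explicit Age-Optimal Thresholds for Equal-Size Bernoulli Updates on a Bufferless Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source without a buffer that sends status updates over a slotted link. Updates arrive as a Bernoulli process of rate $p\in(0,1)$, and the size of each is known on arrival. When an update arrives during a transmission, the source either skips it or switches to it. For a common size of $d\ge2$ slots, Wang, Feng and Yang showed that a nonincreasing sequence of thresholds minimizes the average age of information (AoI) among uniformly bounded policies, and they computed the thresholds by value iteration. We solve this case exactly. The thresholds are $\tau_i=M-i$ for a single integer $M$, and explicit finite sums determine both $M$ and the minimum AoI. This policy is optimal among all online policies, and the comparison rule behind it is optimal for every nonnegative nondecreasing age penalty of finite cost. For the average AoI, never preempting is optimal if and only if $p\ge 1/(1+\sqrt{d(d+1)/2})$, and its worst-case ratio to the optimum over all $p$ and $d$ lies between $1.0042$ and $1.0045$. This answers a question left open in their paper. For the average AoI with i.i.d., possibly unbounded sizes of at least two slots, we show that a fixed-priority policy is optimal and that the shortest-remaining-time rule is within a factor $4/3$ of optimal.

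## I. Introduction

Remote monitoring and control systems act on the most recent measurement they have received. When the link is slow, a new measurement is often ready before the previous one has been sent. The sender must then choose between delivering older information soon and newer information later. The age of information (AoI), defined as the time since the freshest delivered update was generated [1], gives this choice a precise objective.

Exact solutions are known for several problems in which the source controls when updates are generated. Waiting before sampling is optimized in [2], nonlinear age penalties are treated in [3], and an energy harvesting source is studied in [4]. A recurring feature of these solutions is that the optimal threshold is tied to the optimal average cost.

Preemption has proved harder. In [5], preemptive last-generated-first-served scheduling is shown to be optimal for exponential service. Its non-preemptive version is shown to be within an additive gap of optimal for new-better-than-used service. Preemption by a source that samples at will is studied in [6], [7]. For known update sizes, policies based on the shortest remaining processing time (SRPT) are compared in [8], and constant competitive ratios under arbitrary arrivals are proved in [9].

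For a bufferless source with random arrivals and unknown service times, conditions favoring always or never preempting are given in [10]. That work also observes numerically that the better of the two rules is nearly optimal in the class it considers. Threshold policies are analyzed and tuned numerically in [11], [12]. In [13], optimality equations are derived for general penalties and service times with a density. Constant thresholds are shown there to be optimal for exponential service, and other distributions are handled by policy iteration.

The closest work is that of Wang, Feng and Yang [14], whose model we adopt. It has Bernoulli arrivals, sizes known on arrival, and no buffer. For a common size, their Theorem 2 states that the best uniformly bounded policy is described by thresholds $\tau_1\ge\dots\ge\tau_K$. The thresholds and their number are found by value iteration on a truncated state space. The authors observe that never preempting, which they call Always Skip, performs surprisingly well, and they leave a bound on its loss to future work. For random sizes with bounded support, their Theorem 3 gives monotonicity properties of the optimal Markov policy. We treat both of their scenarios.

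1) *Updates of uniform size.* For every nonnegative nondecreasing penalty of finite cost, we find a policy that is optimal among all online policies (Theorem 1). For the average AoI it has thresholds $\tau_i=M-i$, with $M$ and the optimal AoI given explicitly (Theorem 2). For the same objective, we determine exactly when Always Skip is optimal. We also show that it always loses less than $0.45\%$ and can lose more than $0.42\%$ (Theorem 3).

2) *Updates of non-uniform sizes.* For the average AoI and any size distribution on $\{2,3,\dots\}$, an optimal online policy assigns each update a priority on arrival and never revises it (Theorem 4). These priorities depend on a relative value function that we do not obtain in closed form. The explicit SRPT rule is within a factor $4/3$ of every bufferless policy (Theorem 5).

Section II sets up the model, and Sections III and IV treat the two scenarios. Section V works through an example, and Section VI concludes. The longer proofs are in the appendices.

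## II. System Model and Problem Formulation

Time is divided into slots $t=1,2,\dots$. At the start of each slot, independently, a fresh update arrives with probability $p\in(0,1)$. We write $q=1-p$. The sizes are i.i.d. copies of an integer random variable $B\ge2$, independent of the arrival times, and each is revealed on arrival. Let $d$ be the smallest possible size.

The source holds only the update in transmission. It may start a new arrival at once and discard what it holds (*switch*), or it may discard the arrival (*skip*).

Let $\delta_t$ be the AoI at the start of slot $t$. An update of size $b$ that is started in slot $t$ and never discarded occupies slots $t,\dots,t+b-1$ and gives $\delta_{t+b}=b$. After a slot without a delivery, the AoI grows by one. The source starts idle with $\delta_1=d$. An *epoch* begins in slot 1 or just after a delivery, and it ends with the next delivery.

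Let $\Pi$ be the set of all online policies. These may use the entire past, randomize, skip an arrival while idle, or abort a transmission. For a nonnegative nondecreasing penalty $g$ on $\{d,d+1,\dots\}$, put
$$
J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T g(\delta_t),\qquad J^*=\inf_{\pi\in\Pi}J(\pi).\tag{1}
$$
The area under the AoI curve during a slot is $g(\delta)=\delta+\frac12$. With this penalty, (1) is the objective of [14], and we call it the *average AoI*. We write $x_+=\max\{x,0\}$.

**Definition 1 (Non-idling Policy).** A policy is non-idling if it starts every arrival that finds the source idle and abandons a transmission only by switching.

**Lemma 1.** *From any initial state, every $\pi\in\Pi$ has a non-idling counterpart $\pi'\in\Pi$ whose AoI is never larger on any sample path.*

*Proof.* Let $\pi'$ simulate $\pi$. It starts an arrival if $\pi$ starts it or if $\pi'$ is idle, and otherwise it continues. While $\pi$ transmits an update that it eventually delivers, it starts nothing else. Hence $\pi'$ delivers that update at the same time. Additional deliveries cannot increase the AoI. ∎

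This is a sample-path form of [14, Lemma 1].

## III. Updates of Uniform Size

In this section every update has size $d\ge2$. We assume that
$$
g\text{ is not constant}\quad\text{and}\quad \sum_{k\ge0}q^kg(d+k)<\infty.\tag{2}
$$
Only trivial cases are excluded. Indeed, for $t>k$, the event $\delta_t<d+k$ requires an arrival in one of $k$ specified slots. Thus $\mathbb P[\delta_t\ge d+k]\ge q^k$, and every policy has infinite cost if the series diverges.

### A. Structure of the Optimal Policy

Number the slots from the start of an epoch. If the delivered update arrived in slot $\sigma$, the epoch has length $X=\sigma+d-1$. Following Dinkelbach [15], whose method is applied to AoI in [6], we subtract a constant $\lambda$ from the penalty in every slot. Define
$$
\Gamma_\lambda(x)=\sum_{k=0}^{x-1}\big(g(d+k)-\lambda\big),\qquad \phi_\lambda(i)=\Gamma_\lambda(i+d-1).
$$
The adjusted cost of the epoch is $\phi_\lambda(\sigma)$. Since $g$ is nondecreasing, $\phi_\lambda$ is convex.

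**Definition 2 (First Cluster).** Let $i_1<i_2<\cdots$ be all arrival slots from the start of the epoch onward. Let $\nu$ be the first index with $i_{\nu+1}-i_\nu\ge d$. The first cluster is $\mathcal C=\{i_1,\dots,i_\nu\}$.

**Definition 3 (Comparison Policy).** The policy $\pi_\lambda$ is non-idling and switches from the update of slot $i$ to that of slot $j$ if and only if $\phi_\lambda(j)<\phi_\lambda(i)$.

The first cluster does not depend on the decisions made in the epoch. The comparison policy selects its best member without seeing the future.

**Lemma 2.** *Every non-idling policy has $\sigma\in\mathcal C$. The policy $\pi_\lambda$ starts an initial segment $i_1,\dots,i_k$ of $\mathcal C$ and delivers $i_k$, and $i_k$ minimizes $\phi_\lambda$ over $\mathcal C$.*

*Proof.* A non-idling source is busy from slot $i_1$ until the epoch ends. If the epoch reaches slot $i_\nu$, the update held after that slot's decision finishes by slot $i_\nu+d-1<i_{\nu+1}$. Hence $\sigma\in\mathcal C$.

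Let $k$ be the first index such that $k=\nu$ or $\phi_\lambda(i_{k+1})\ge\phi_\lambda(i_k)$. Gaps within $\mathcal C$ are at most $d-1$, so $\pi_\lambda$ starts $i_1,\dots,i_k$ in turn, and $\phi_\lambda$ decreases along them. If $k<\nu$, convexity gives $\phi_\lambda(j)\ge\phi_\lambda(i_k)$ for all $j\ge i_{k+1}$. In both cases $i_k$ is delivered and is a minimizer. ∎

**Remark.** Lemma 2 is a sample-path analogue of the monotone case of optimal stopping [16]. The initial-segment property is the sequential switching property found in [14].

**Theorem 1.** *Let all updates have size $d\ge2$, and let $g$ be nonnegative, nondecreasing and satisfy (2). Then $J^*$ is the unique zero of*
$$
\psi(\lambda)=\mathbb E\min_{i\in\mathcal C}\phi_\lambda(i),
$$
*and $\pi_{J^*}$ is optimal in $\Pi$. This policy switches from the update of slot $i$ to that of slot $j$ if and only if*
$$
\frac1{j-i}\sum_{k=i}^{j-1}g(k+2d-1)<J^*.\tag{3}
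$$

Appendix A contains the proof. Switching postpones the delivery by $j-i$ slots. By (3), the source should accept this delay exactly when the mean penalty in the added slots is below the optimal long-run average.

### B. Explicit Thresholds

From here on, the objective is the average AoI. Put $\theta=\lambda-2d+1$. Then
$$
\phi_\lambda(i)-\phi_\lambda(i+u)=u\,(\theta-i-u/2),\tag{4}
$$
so $\pi_\lambda$ switches if and only if $i+j<2\theta$. For an integer $m\ge2$, let the *sum rule $m$* be the non-idling policy that switches if and only if $i+j\le m$.

Sum rule 2 is Always Skip. Its epoch length has mean $\mu=d-1+1/p$ and variance $q/p^2$. Therefore
$$
J_{\rm skip}=d+\frac\mu2+\frac{q}{2p^2\mu},\qquad
\theta_2:=J_{\rm skip}-2d+1=\frac12+\frac{2q/p^2-d(d-1)}{2\mu}.\tag{5}
$$
For the other sum rules, define
$$
s_n=\sum_{k=0}^{\lfloor n/d\rfloor}\binom{n-k(d-1)}{k}\big(-pq^{d-1}\big)^k,\qquad
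w_k=p^2\!\!\sum_{\substack{i\ge1,\ 1\le u<d\\ 2i+u=k}}\!\! u\,q^{u-1}s_{i-1},
$$
$$
\theta_m=\frac{\mu\theta_2+\frac12\sum_{k=3}^m k\,w_k}{\mu+\sum_{k=3}^m w_k}.\tag{6}
$$

**Lemma 3.** *Sum rule $m$ has average AoI $2d-1+\theta_m$.*

**Theorem 2.** *Let all updates have size $d\ge2$, and let $M$ be the smallest integer $m\ge2$ with $2\theta_m\le m+1$. Then $M\le 2/p$, sum rule $M$ minimizes the average AoI over $\Pi$, and*
$$
J^*=2d-1+\theta_M.
$$
*In particular, the thresholds in [14, Theorem 2] can be taken to be*
$$
\tau_i=M-i,\qquad 1\le i\le K=\lfloor M/2\rfloor .
$$

Both statements are proved in Appendix B. Here $\tau_i$ is the last slot of the epoch in which a new arrival replaces the update of slot $i$, if that update is still in transmission. Finding all the thresholds takes at most $2/p$ evaluations of (6), with no truncation of the AoI.

### C. The Gap to Always Skip

**Theorem 3.** *Let all updates have size $d\ge2$, and consider the average AoI.*

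*(a) Always Skip is optimal in $\Pi$ if and only if*
$$
p\ge\frac1{1+\sqrt{d(d+1)/2}}.
$$

*(b) For all $p$ and $d$, we have $J_{\rm skip}<1.0045\,J^*$.*

*(c) For $p=1/(3d)$ and all sufficiently large $d$, we have $J_{\rm skip}>1.0042\,J^*$.*

Appendix C contains the proof. Part (a) locates the arrival rate at which the gap observed in [14] vanishes. Parts (b) and (c) determine the worst-case ratio to within $0.0003$.

## IV. Updates of Non-uniform Sizes

We now allow any distribution of $B$ on $\{2,3,\dots\}$, with no support or moment condition. The objective is the average AoI.

### A. Structural Properties of the Optimal Policy

Before the arrival of a slot is seen, the state is $\mathbf s=(\delta,l,c)$. Here $c$ is the size of the update in transmission and $l$ is its remaining time. Busy states have $1\le l<c$ and $\delta\ge d+c-l$. Idle states have $l=c=0$ and $\delta\ge d$.

Let $\mathbf s^+$ be the next state if nothing is started. It is $(\delta+1,l-1,c)$ for $l>1$, $(c,0,0)$ for $l=1$, and $(\delta+1,0,0)$ for $l=0$. Put $\Lambda(x)=x^2/2-J^*x$.

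**Lemma 4.** *There is a function $h$, bounded below, such that*
$$
J^*+h(\mathbf s)=\delta+\tfrac12+q\,h(\mathbf s^+)+p\,\mathbb E\min\{h(\mathbf s^+),\,h(\delta+1,B-1,B)\},\tag{7}
$$
*where the minimum is replaced by its second entry in idle states. Every stationary non-idling policy that attains the minimum is optimal in $\Pi$. With $H(c)=h(c,0,0)$, the following also hold.*

*(i) $H$ is nondecreasing, and $0\le H(c)\le2J^*(c-d)$.*

*(ii) $h(\delta,l,c)\ge H(b)$ whenever $d\le b\le c-l$.*

*(iii) $\Lambda(\delta)+h(\delta,l,c)\ge\min\{\Lambda(x):x\ge\delta+\min(l,d)\}$.*

The proof, in Appendix D, uses Sennott's vanishing-discount method [17]. We call an action *optimal* if it attains the minimum in (7).

An update of size $b$ that arrives at AoI $\delta$ has *peak* $z=\delta+b$. This is the height that the AoI curve would reach at its delivery, and it does not change during the transmission. Define
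$$
\Phi(z,b)=\Lambda(z)+H(b),\qquad
\mathcal T_t(v)=qv+p\,\mathbb E\min\{v,\ \Lambda(t+1)+h(t+1,B-1,B)\}.
$$
The *index* of the update is
$$
I(z,b)=\mathcal T_d\circ\mathcal T_{d+1}\circ\cdots\circ\mathcal T_{z-1}\big(\Phi(z,b)\big).
$$

**Theorem 4.** *Consider the average AoI with i.i.d. sizes $B\ge2$. Suppose an update of size $b$ arrives in a busy state $(\delta,l,c)$.*

*(a) It is optimal to keep whichever of the two updates has the smaller index. The resulting non-idling fixed-priority policy is optimal in $\Pi$.*

*(b) If $b\le l$, switching is optimal.*

*(c) If $b>l$, put*
$$
\vartheta=J^*-\frac{b+l}2+\frac{H(c)-H(b)}{b-l},\qquad
\vartheta'=J^*-l-\frac d2+\frac{H(c)}d .
$$
*Switching is optimal if $\delta<\vartheta$, and skipping is optimal if $\delta\ge\max\{\vartheta,\vartheta'\}$. In particular, $\vartheta$ is an exact threshold when $b=d$. For every $b>l$, skipping is optimal once $\delta\ge(2(c-d)+1)J^*$.*

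Appendix E contains the proof. Part (a) builds on the observation in [14, Lemma 5 and Corollary 1] that a value iteration step preserves the order of two unfinished updates. Part (b) extends [14, Theorem 3(b)] to unbounded sizes. For uniform sizes, part (c) reduces to (3).

### B. A Guarantee for SRPT

Let SRPT be the non-idling policy that switches if and only if $b\le l$. By Theorem 4, its action is optimal whenever $\delta\ge(2(c-d)+1)J^*$. The next result bounds the loss from using it in every state. Put
$$
r_j=p\,\mathbb P[B\le j],\qquad S_k=\prod_{j=1}^k(1-r_j),\qquad \mu=\sum_{k\ge0}S_k .
$$
For uniform sizes, SRPT is Always Skip and $\mu$ has its earlier value.

**Theorem 5.** *For i.i.d. sizes $B\ge2$, the average AoI of SRPT is*
$$
J_{\rm SRPT}=\sum_{k\ge1}S_{k-1}\Big(p\,\mathbb E[B\mathbf 1_{B\le k}]+\frac{k-1/2}{\mu}\Big).\tag{8}
$$
*For every bufferless policy $\pi$, even one that knows all future arrivals and sizes,*
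$$
J_{\rm SRPT}\le J(\pi)+\mu/3\le\tfrac43\,J(\pi).
$$

Appendix F contains the proof. We do not claim that $4/3$ is tight.

## V. Numerical Results

We evaluate (6) for $d=10$ and $p=0.07$, the example used in [14].

| $m$ | 2 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|
| $2\theta_m$ | 13.436 | 13.375 | 13.367 | 13.363 | 13.362 | 13.363 |
| Average AoI | 25.7182 | 25.6876 | 25.6834 | 25.6814 | **25.6808** | 25.6817 |

Thus $M=13$, and Always Skip loses about $0.15\%$. For $d=10$, it is exactly optimal when $p\ge1/(1+\sqrt{55})\approx0.1188$.

The thresholds $9,8,7,6$ reported in [14] have the predicted slope but correspond to $m=10$. With slots counted as in Section II, that rule is slightly suboptimal.

## VI. Conclusions

For equal-size Bernoulli updates on a bufferless link, one comparison decides optimally whether to preempt, for any nonnegative nondecreasing penalty of finite cost. For the average AoI, the thresholds reduce to one explicit integer, and never preempting loses less than $0.45\%$. For the average AoI with i.i.d. sizes, fixed priorities are optimal and SRPT is within a factor $4/3$. A closed form for those priorities and the exact worst-case ratio of SRPT remain open.

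## Appendix A: Proof of Theorem 1

The index $\nu$ is geometric, and $i_\nu\le i_1+(d-1)(\nu-1)$. Hence $\mathbb E i_\nu<\infty$. Also,
$$
-|\lambda|(i_\nu+d-1)\le\min_{i\in\mathcal C}\phi_\lambda(i)\le\phi_\lambda(i_1),
$$
and the right side is integrable by (2). So $\psi$ is finite. It is concave, being the mean of a minimum of affine functions, and is therefore continuous. Each of those affine functions has slope at most $-d$. Thus $\psi$ has a unique zero $\lambda^*$.

Write $\Gamma=\Gamma_{\lambda^*}$ and $Z=\min_{i\in\mathcal C}\phi_{\lambda^*}(i)$, so that $\mathbb EZ=0$. Under $\pi_{\lambda^*}$ the epochs are i.i.d., and $\Gamma(X)=Z$ by Lemma 2. The expected penalty of an epoch is therefore $\lambda^*\mathbb EX$. The renewal-reward theorem gives $J(\pi_{\lambda^*})=\lambda^*$.

For the lower bound, let $\lambda_0$ be the cost of Always Skip. It is a weighted average of the values of $g$ with all weights positive, so $\lambda_0<\sup g$. Since $\psi(\lambda_0)\le\mathbb E\phi_{\lambda_0}(i_1)=0$, we have $\lambda^*\le\lambda_0$. It follows that $\Gamma(n)\to\infty$, and hence
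$$
\varepsilon_n:=\mathbb E\,(Z-\Gamma(n))_+\to0 .
$$

By Lemma 1, it suffices to consider a non-idling policy. Let $A_t$ be the event that an epoch begins in slot $t$. Let $Z_t$ be the copy of $Z$ computed from the arrivals in slots $t,t+1,\dots$. The policy is online, so $Z_t$ is independent of $A_t$.

An epoch that begins at $t\le T$ contributes $\Gamma(\min\{X,n\})$ to the adjusted cost up to time $T$, where $n=T-t+1$. By Lemma 2, this contribution is at least
$$
\min\{Z_t,\Gamma(n)\}=Z_t-(Z_t-\Gamma(n))_+ .
$$
Taking expectations and summing gives
$$
\mathbb E\sum_{t=1}^T\big(g(\delta_t)-\lambda^*\big)\ge-\sum_{t=1}^T\mathbb P[A_t]\,\varepsilon_{T-t+1}\ge-\sum_{n=1}^T\varepsilon_n=-o(T).
$$
Hence $J^*=\lambda^*$. Finally, (3) is the inequality $\phi_{J^*}(j)<\phi_{J^*}(i)$ written out. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Call an arrival followed by $d-1$ empty slots a *block*. Two blocks cannot overlap. There are $\binom{n-k(d-1)}k$ ways to place $k$ disjoint blocks in $n$ slots. By inclusion–exclusion, $s_n$ is the probability that the first $n$ slots contain no block.

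An arrival in slot $i$ belongs to $\mathcal C$ exactly when the first $i-1$ slots contain no block. So, for $1\le u<d$, the slots $i$ and $i+u$ are consecutive members of $\mathcal C$ with probability $p^2q^{u-1}s_{i-1}$.

Sum rule $m$ is a comparison policy. By Lemma 2, it switches along exactly those consecutive pairs with $2i+u\le m$. For any $\lambda$, we have $\mathbb E\phi_\lambda(i_1)=\mu(\theta_2-\theta)$. Subtracting (4) for each switch gives
$$
\mathbb E\phi_\lambda(\sigma)=\mu(\theta_2-\theta)-\sum_{k=3}^m w_k\Big(\theta-\frac k2\Big)=\Big(\mu+\sum_{k=3}^m w_k\Big)(\theta_m-\theta).\tag{9}
$$
By the renewal-reward theorem, the average AoI is the value of $\lambda$ at which (9) vanishes. ∎

*Proof of Theorem 2.* By (6), $2\theta_{m+1}$ is a convex combination of $2\theta_m$ and $m+1$, with positive weight on the former. Hence
$$
2\theta_m>m+1\quad\Longrightarrow\quad m+1<2\theta_{m+1}\le2\theta_m .
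$$
So $M$ is finite, and one of two cases holds:

- $M=2$ and $2\theta_2\le3$;
- $M>2$ and $M<2\theta_M\le M+1$.

In the second case, (5) and $\mu>1/p$ give $M<2\theta_2<1+2q/p$. Thus $M\le2/p$ in both cases.

Take $\lambda=2d-1+\theta_M$. Since $i+j\ge3$ always holds, the condition $i+j<2\theta_M$ is equivalent to $i+j\le M$ in both cases. So $\pi_\lambda$ is sum rule $M$. Lemma 2 and (9) give $\psi(\lambda)=0$, and Theorem 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

Define the nondecreasing function
$$
D(\theta)=\sum_{k\ge3}w_k\Big(\theta-\frac k2\Big)_+=p^2\sum_{u=1}^{d-1}\sum_{i\ge1}u\,q^{u-1}s_{i-1}\Big(\theta-i-\frac u2\Big)_+ .
$$
Setting $m=M$ and $\theta=\theta_M$ in (9) gives
$$
\mu\,(J_{\rm skip}-J^*)=D(\theta_M)\le D(\theta_2).\tag{10}
$$

*Proof of Theorem 3(a).* If $M=2$, Always Skip is optimal. If $M>2$, then $\theta_M>3/2$ and $w_3=p^2>0$, so the gap in (10) is positive. By (5), the condition $2\theta_2\le3$ is equivalent to $2(1/p-1)^2\le d(d+1)$. ∎

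*Proof of Theorem 3(b).* We reduce (10) to an inequality in one variable. Put
$$
\xi=\frac{\sqrt q}{p},\qquad \zeta=\sqrt{d(d-1)},\qquad x=\frac\zeta\xi,\qquad y=\theta_2-\frac12=\frac{2\xi^2-\zeta^2}{2\mu}.
$$
If $x\ge\sqrt2$, then $D(\theta_2)=0$. So assume $x<\sqrt2$. Since $\mu=(1/p-\frac12)+(d-\frac12)\ge\xi+\zeta$, we have $y\le\xi\gamma$, where $\gamma=(2-x^2)/(2(1+x))$. We also have
$$
2\mu J_{\rm skip}=2\xi^2-\zeta^2+\mu(4d-1)\ge\xi^2(2+4x+3x^2).\tag{11}
$$

The midpoint inequality for convex functions gives $\sum_{i\ge1}(v+\frac12-i)_+\le v_+^2/2$. Using this and $s_n\le1$,
$$
2D(\theta_2)\le\frac1{\xi^2}\sum_{u=1}^{d-1}u\,q^u\Big(y-\frac u2\Big)_+^2=\frac{x^2}2\,\mathbb E\Big[q^U\Big(y-\frac U2\Big)_+^2\Big],
$$
where $\mathbb P[U=u]=2u/\zeta^2$ for $1\le u<d$. Let $V=U/(d-\frac12)$. Then $U\ge\zeta V$, $\mathbb EV=\frac23$ and $\mathbb EV^2\le\frac12$.

Jensen's inequality, applied to the convex function $s\mapsto(1+s)^{-1/2}$, gives
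$$
\ln\frac1q=2\int_0^{1/(2\xi)}\frac{dt}{\sqrt{1+t^2}}\ge\frac1\xi\Big(1+\frac1{12\xi^2}\Big)^{-1/2}.
$$
Moreover, $d-\frac12=\zeta(1+1/(4\zeta^2))^{1/2}$ and $4\zeta^2<12\xi^2$. Hence $(d-\frac12)\ln(1/q)\ge x$, so $q^U\le e^{-xV}$. We obtain
$$
2D(\theta_2)\le\frac{x^2\xi^2}2\,\mathbb E\chi(V),\qquad \chi(v)=e^{-xv}\Big(\gamma-\frac{xv}2\Big)_+^2.\tag{12}
$$

Next we apply the classical Gauss–Radau two-point bound. The derivative $\chi'$ is continuous and piecewise smooth, and $\chi''$ is nonnegative and nonincreasing. Taylor's formula gives
$$
\chi(v)=\chi(\tfrac34)+\chi'(\tfrac34)(v-\tfrac34)+\kappa(v)(v-\tfrac34)^2,\qquad
\kappa(v)=\int_0^1(1-t)\,\chi''\big(\tfrac34+t(v-\tfrac34)\big)\,dt .
$$
Here $0\le\kappa(v)\le\kappa(0)$ for $v\ge0$. Since $\mathbb E(V-\frac34)=-\frac1{12}$ and $\mathbb E(V-\frac34)^2\le\frac1{16}$,
$$
\mathbb E\chi(V)\le\chi(\tfrac34)-\tfrac1{12}\chi'(\tfrac34)+\tfrac1{16}\kappa(0)=\tfrac19\chi(0)+\tfrac89\chi(\tfrac34).
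$$
Together with (10)–(12), this yields $1-J^*/J_{\rm skip}\le F_1(x)+F_2(x)$, where
$$
F_1=\frac{2x^2(2-x^2)^2}{N(x)},\qquad F_2=\frac{x^2e^{-3x/4}(8-3x-7x^2)_+^2}{N(x)},\qquad N(x)=144(1+x)^2(2+4x+3x^2).
$$

For $x\le1/8$, we have $F_1+F_2\le x^2/4<0.004$.

For larger $x$, regard the functions as depending on $\ln x$. Then $\ln N$ is convex, being the logarithm of a sum of exponentials. The logarithm of each factor in the numerators is concave where it is finite. So each $\ln F_k$ lies below its tangents. For any $x_0$ at which both functions are positive,
$$
F_1(x)+F_2(x)\le\sum_{k=1}^2F_k(x_0)\Big(\frac x{x_0}\Big)^{e_k},\qquad e_k=\frac{x_0F_k'(x_0)}{F_k(x_0)} .
$$
The right side is convex in $\ln x$, so on an interval it is largest at an endpoint. Two intervals suffice. In the table, the last two columns are rounded upward.

| Interval | $x_0$ | $F_1(x_0)$ | $F_2(x_0)$ | $e_1$ | $e_2$ | Left end | Right end |
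|---|---|---|---|---|---|---|---|
| $[1/8,\,2/5]$ | $1/3$ | 0.00084467 | 0.00356914 | 0.71925 | −0.11688 | 0.00443 | 0.00446 |
| $[2/5,\,\sqrt2]$ | $2/5$ | 0.00094082 | 0.00332085 | 0.45329 | −0.71015 | 0.00427 | 0.00303 |

Hence $1-J^*/J_{\rm skip}\le0.00446$, which gives $J_{\rm skip}<1.0045\,J^*$. ∎

*Proof of Theorem 3(c).* Let $p=1/(3d)$ and $d\to\infty$. Then $\mu/d\to4$, $\theta_2/d\to17/8$ and $J_{\rm skip}/d\to33/8$. By the bound just proved, $\theta_M\ge\theta_2-0.00446\,J_{\rm skip}>2.1d$ for large $d$.

A union bound over blocks gives $s_{i-1}\ge1-pq^{d-1}(i-d)_+$. Also, $dpq^{d-1}\to e^{-1/3}/3<0.24$. Passing from Riemann sums to integrals,
$$
\begin{aligned}
\liminf_{d\to\infty}\frac{D(\theta_M)}{d^2}
&\ge\frac19\int_0^1\!\!\int_0^\infty ve^{-v/3}\big(1-0.24(t-1)_+\big)\Big(2.1-\frac v2-t\Big)_+dt\,dv\\
&=\frac1{18}\int_0^1ve^{-v/3}\Big[\Big(2.1-\frac v2\Big)^2-0.08\Big(1.1-\frac v2\Big)^3\Big]dv .
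\end{aligned}
$$
Direct integration gives $\int_0^1ve^{-v/3}(2.1-v/2)^2dv>1.2727$ and $\int_0^1v(1.1-v/2)^3dv=0.24175$. So the lower limit exceeds $1.253/18$. By (10),
$$
\liminf_{d\to\infty}\Big(1-\frac{J^*}{J_{\rm skip}}\Big)\ge\frac{1.253}{18\cdot4\cdot33/8}>0.0042 .\qquad∎
$$

## Appendix D: Proof of Lemma 4

For $0<\alpha<1$, let $V_\alpha(\mathbf s)$ be the minimum $\alpha$-discounted cost over non-idling policies. It is finite, because the AoI grows at most linearly. By Lemma 1, it is also the minimum over all online policies. With countably many states, finitely many actions and nonnegative costs, the discounted Bellman equation holds and a stationary optimal policy exists (see [17]). Put
$$
\mathbf s_0=(d,0,0),\qquad h_\alpha=V_\alpha-V_\alpha(\mathbf s_0),\qquad J_\alpha=(1-\alpha)V_\alpha(\mathbf s_0).
$$

*Comparisons.* Making the same decisions from a smaller initial AoI cannot cost more. So $V_\alpha(c,0,0)$ is nondecreasing in $c$.

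If $d\le b\le c-l$, a source in state $(b,0,0)$ can start the same future updates as a source in state $(\delta,l,c)$. Its destination already has information at least as fresh as the other source's unfinished update. Hence $V_\alpha(b,0,0)\le V_\alpha(\delta,l,c)$.

*Upper bound.* From any state, the source can discard everything until an update of size $d$ arrives, and then deliver it. This leads to $\mathbf s_0$ after a shifted geometric time. Thus $V_\alpha(\mathbf s)\le C\delta+\alpha V_\alpha(\mathbf s_0)$, with $C$ independent of $\alpha$ and $\mathbf s$. Consequently $h_\alpha(\mathbf s)\le C\delta$ and $0\le J_\alpha\le Cd$.

*Lower bound.* Run the discounted optimal policy from $\mathbf s$, and let $N\le\infty$ be the number of slots until the first delivery. After that delivery the source is idle, so the value is at least $V_\alpha(\mathbf s_0)$. Therefore
$$
h_\alpha(\mathbf s)\ge\mathbb E\sum_{0\le k<N}\alpha^k\big(\delta+k+\tfrac12-J_\alpha\big).\tag{13}
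$$
Let $\omega_k=\alpha^k\mathbb P[N>k]\in[0,1]$ and $L=\sum_k\omega_k$. Expanding the square gives $L^2\le\sum_k(2k+1)\omega_k$. So (13) implies
$$
h_\alpha(\mathbf s)\ge L^2/2-J_\alpha L\ge-J_\alpha^2/2 .
$$
For $\mathbf s=\mathbf s_0$ the left side is zero, so $L\le2J_\alpha$. Copying these decisions from $(c,0,0)$ adds $(c-d)L$ to the cost. Hence $h_\alpha(c,0,0)\le2J_\alpha(c-d)$.

*Passing to the limit.* These bounds allow us to choose $\alpha\uparrow1$ along a sequence on which $J_\alpha\to J$ and $h_\alpha\to h$ pointwise. All successors of $\mathbf s$ have AoI at most $\delta+1$. Bounded convergence in the Bellman equation therefore gives (7) with $J$ in place of $J^*$.

For any stationary non-idling policy attaining the minimum, iterating this equation gives
$$
\mathbb E\sum_{t=1}^T\big(\delta_t+\tfrac12\big)=TJ-\mathbb E\,h(\mathbf s_{T+1})\le TJ+J^2/2 .
$$
Conversely, the upper Cesàro limit of a nonnegative sequence is at least its upper Abel limit. So every online policy has cost at least $\lim J_\alpha=J$. Hence $J=J^*$, and the minimizing policies are optimal.

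Properties (i) and (ii) pass to the limit. For (iii), note that $N\ge\min(l,d)$. So the right side of (13) is at least the smallest partial sum with at least $\min(l,d)$ terms. Terms with $k\ge Cd$ are positive, so this minimum can be taken over a finite range independent of $\alpha$. The partial sum with $n$ terms tends to $\Lambda(\delta+n)-\Lambda(\delta)$, which proves (iii). ∎

## Appendix E: Proof of Theorem 4

For an update with peak $z$ and size $b$, put
$$
v_t(z,b)=\Lambda(t)+h(t,z-t,b)\quad\text{for }z-b<t<z,\qquad v_z(z,b)=\Phi(z,b).
$$
Since $\Lambda(t+1)-\Lambda(t)=t+\frac12-J^*$, equation (7) reads
$$
v_t(z,b)=\mathcal T_t\big(v_{t+1}(z,b)\big).\tag{14}
$$
The map $\mathcal T_t$ does not depend on the update. It is strictly increasing because $q>0$, and it satisfies $\mathcal T_t(v)\le v$. Write $z=\delta+l$ and $z'=\delta+b$ for the peaks of the old and new updates.

*Proof of Theorem 4(a).* The minimum in (7) compares $v_{\delta+1}(z,c)$ with $v_{\delta+1}(z',b)$. The strictly increasing map $\mathcal T_d\circ\cdots\circ\mathcal T_\delta$ sends these two numbers to the two indices. The claim follows from Lemma 4. ∎

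By (14), the same comparison can be made at $t=\min\{z,z'\}$. We use this in the remaining parts.

*Proof of Theorem 4(b).* If $b=l$, then $b<c$, and Lemma 4(i) gives $\Phi(z,b)\le\Phi(z,c)$. If $b<l$, Lemma 4(ii) gives
$$
v_{z'}(z,c)=\Lambda(z')+h(z',l-b,c)\ge\Phi(z',b).\qquad∎
$$

*Proof of Theorem 4(c).* We must compare $\Phi(z,c)$ with
$$
v_z(z',b)=\mathcal T_z\circ\cdots\circ\mathcal T_{z'-1}\big(\Phi(z',b)\big).
$$
Direct calculation gives
$$
\Phi(z',b)-\Phi(z,c)=(b-l)(\delta-\vartheta),\qquad \Lambda(z+d)-\Phi(z,c)=d\,(\delta-\vartheta').
$$
If $\delta<\vartheta$, then $v_z(z',b)\le\Phi(z',b)<\Phi(z,c)$, and switching is optimal.

Now let $\delta\ge\max\{\vartheta,\vartheta'\}$. Then $\Lambda(z+d)\ge\Phi(z,c)\ge\Lambda(z)$. By convexity, $\Lambda(x)\ge\Phi(z,c)$ for all $x\ge z+d$. Lemma 4(iii) then shows that
$$
\Lambda(t+1)+h(t+1,B-1,B)\ge\Phi(z,c)\qquad\text{for all }t\ge z .
$$
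So each $\mathcal T_t$ with $t\ge z$ maps $[\Phi(z,c),\infty)$ into itself. This interval contains $\Phi(z',b)$, and hence skipping is optimal.

Finally, if $b=d$, then $H(b)=0$ and $\vartheta\ge\vartheta'$. For any $b>l$, both thresholds are at most $J^*+H(c)\le(2(c-d)+1)J^*$. ∎

## Appendix F: Proof of Theorem 5

*The cost of SRPT.* Among the updates arriving from the start of an epoch onward, SRPT delivers the one that can finish first. Ties go to the later arrival. Let $X$ be the epoch length and $Y$ the delivered size. Then $\mathbb P[X>k]=S_k$, which decays geometrically, and $\mathbb EX=\mu$.

For $b\le k$, the event $\{X=k,Y=b\}$ has three independent requirements:

- an update of size $b$ arrives in slot $k-b+1$;
- no later arrival can finish by slot $k$, which has probability $\prod_{j<b}(1-r_j)$;
- no earlier arrival can finish before slot $k$, which has probability $\prod_{b\le j<k}(1-r_j)$.

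Hence $\mathbb P[X=k,Y=b]=p\,\mathbb P[B=b]\,S_{k-1}$. The pairs $(X,Y)$ are i.i.d. across epochs, and each epoch starts at an AoI equal to the previous delivered size. The renewal-reward formula gives
$$
J_{\rm SRPT}=\mathbb EY+\frac{\mathbb EX^2}{2\mu},
$$
which is (8).

Let $\rho_j=\sum_{k\ge j}S_k/S_j=\mathbb E[X-j\mid X>j]$. Then $\rho_0=\mu$ and $\rho_{j-1}-1=(1-r_j)\rho_j$. Since $r_j$ is nondecreasing, $\rho_j$ is nonincreasing. Put $R=\rho_{X-1}\in[1,\mu]$. The joint law above gives
$$
\mathbb E[X-Y]=\sum_kS_{k-1}\sum_{j<k}r_j=\sum_jr_jS_j\rho_j=\mathbb E[R-1].
$$
Given $X\ge j$, revealing whether $X=j$ moves the conditional mean of $X$ to $j$ with probability $r_j$, and otherwise to $j+\rho_j$. Summing the variances of these martingale increments gives
$$
\operatorname{Var}X=\sum_jS_{j-1}r_j(1-r_j)\rho_j^2=\mathbb E[(R-1)\rho_X]\le\mathbb E\big(R-\tfrac12\big)^2 .
$$
With $A=(R-\frac12)/\mu\in(0,1)$, the last two displays yield
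$$
J_{\rm SRPT}\le\mu+\frac12+\frac\mu2\,\mathbb E(1-A)^2.\tag{15}
$$

*A lower bound for any policy.* Fix a bufferless policy $\pi$, not necessarily online, with $J(\pi)<\infty$. Put
$$
Q_k=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P[\delta_t>k].
$$
Fatou's lemma gives $J(\pi)\ge\frac12+\sum_{k\ge0}Q_k$.

For $t>k$, the event $\delta_t\le k$ requires an arrival of size at most $j$ in slot $t-j$, for some $j\le k$. So $Q_k\ge S_k$, which is the usual comparison with an infinite-server system. In particular,
$$
\eta:=\frac{J(\pi)-\mu-1/2}{\mu}\ge0 .
$$

Without a buffer, each delivered update arrives after the previous delivery. By induction, as in greedy interval scheduling, the $n$th delivery of $\pi$ is no earlier than that of SRPT. So $\pi$ begins at most $T/\mu+o(T)$ epochs by time $T$, in expectation. The AoI takes each value at most once per epoch. Hence $Q_{j+n}\ge S_j-n/\mu$ for all $j,n\ge0$.

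Summing and applying the trapezoid inequality for convex functions gives, for every $j\ge0$,
$$
J(\pi)-\frac12\ge\sum_{k<j}S_k+\sum_{n\ge0}\Big(S_j-\frac n\mu\Big)_+\ge\mu-S_j\rho_j+\frac{S_j}2+\frac{\mu S_j^2}2 .
$$

*Combining the bounds.* Take $j=X-1$ and put $W=S_{X-1}$. The last inequality, together with $A>0$, gives $A\ge a(W)$, where $a(u)=(u/2-\eta/u)_+$.

On $(0,1]$, the function $a$ is nondecreasing and takes values in $[0,\frac12]$. Therefore
$$
(1-A)^2\le(1-a(W))^2\le1-\tfrac32a(W).
$$
Since $S_{k-1}=\mathbb P[X\ge k]$, we have $\mathbb P[W\le u]\le u$. It follows that
$$
\mathbb E(1-A)^2\le1-\frac32\int_{1/3}^1\Big(\frac u2-\frac\eta u\Big)du=\frac23+\frac{3\ln3}{2}\,\eta\le\frac23+2\eta .
$$
Substituting in (15) gives $J_{\rm SRPT}\le J(\pi)+\mu/3$. Since $\mu\le J(\pi)$, the theorem follows. ∎
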